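\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\Xb}{\bar X}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\Had}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\CCZ}{\mathrm{CCZ}}
\newcommand{\CNOT}{\mathrm{CNOT}}
\newcommand{\fSim}{\mathrm{fSim}}
\DeclareMathOperator{\prw}{prw}
\DeclareMathOperator{\rw}{rw}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\poly}{poly}

\title{Evaluating Clifford+T+Toffoli Path Sums in Time Polynomial in Their
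Smallest Tree Tensor Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summing over Feynman paths can be much cheaper than contracting the tensor
network of a quantum circuit. When the path variables interact through
quadratic signs, the saving is explained by the rank-width of a graph. Gates
such as Toffoli and controlled-S produce other interactions, and compiling them
away can destroy the saving.
This work introduces the \emph{phase rank-width} $w$, which is defined from the
phase function itself and equals rank-width for quadratic signs. For phases at
any fixed level of the Clifford hierarchy, we give a randomized algorithm that
evaluates an $n$-variable path sum with arbitrary single-variable weights in
$2^{O(w)}\poly(n)$ operations. It needs no variable ordering or decomposition
as input.
At the third level, which covers Clifford, T, controlled-S and Toffoli gates,
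we prove that the underlying cut function is within a factor of $17$ of the
entanglement entropy of the tensor of path weights. The running time is then
polynomial in $n$ and in the smallest bond dimension of any tree tensor network
for that tensor, even one that has fidelity only $3/4$. In particular, it is
polynomial in $n$ and in the size of the Feynman decision diagram under the best
ordering. The comparison with exact networks and diagrams also holds for the
Google gate set with $\fSim(\pi/2,\pi/6)$.
On an explicit circuit family the algorithm takes polynomial time, while direct
contraction, Feynman decision diagrams under every ordering, and rank-width
algorithms with one gadget per gate all have superpolynomial cost.
\end{abstract}

\section*{Introduction}

A classical simulator succeeds when it finds structure in a quantum circuit.
Knowing which structure can be found efficiently matters both for checking
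quantum devices and for deciding which experiments are out of classical reach.
Tensor-network contraction uses the geometry of the circuit, and its cost is
exponential in the treewidth~\cite{MS08}.

A recent line of work uses algebraic structure instead. The FeynmanDD
method~\cite{WCYJ25} writes an amplitude as a sum-of-powers (SOP)
$\sum_z\omega_r^{f(z)}$ over Boolean path variables, where
$\omega_r=e^{2\pi i/r}$, and evaluates it on a decision diagram for $f$. Cheng,
Wang, Deng, Chen and Ji~\cite{CWD+25} analyzed the case in which every
interaction is a sign $(-1)^{z_iz_j}$. The interactions then form a graph, and
they bounded the diagram size in terms of its linear rank-width, which can be
far below the treewidth. Later algorithms are exponential only in the
rank-width~\cite{dCGH+26,KK26,GHL+26}. A suitable decomposition can be found
within a single-exponential bound as well~\cite{OS06,CP26}.

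These bounds rely on the graph. A $\CCZ$ gate contributes a cubic term, and a
controlled-S ($\CS$) or $\fSim$ gate contributes a quadratic phase that is not a
sign. Decision diagrams can still be small for such circuits, but
Ref.~\cite{CWD+25} has to treat its cubic family by a separate argument and
leaves $\fSim$ aside. The gates can be compiled into quadratic gadgets, at the
risk of raising the rank-width~\cite{dCGH+26}. Working directly with $f$
requires a good variable ordering, and for general decision diagrams the optimal
size is NP-hard to approximate within any constant factor~\cite{Sie02}. We
therefore ask:
\textit{If the path weights of a circuit have a small decision diagram or tree
tensor network, can a simulator exploit this without being told the ordering or
the tree?}

We show that it can, with polynomial overhead, for circuits built from Clifford,
$\T$, $\CS$ and Toffoli gates and arbitrary single-qubit gates. The proof has
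three parts. First, we define a cut-rank for arbitrary phase functions. It counts
the parities that must be fixed before the two sides of a cut stop interacting,
and it is always submodular. Second, we show that for these gates it agrees with
the entanglement entropy of the path weights up to a constant factor. Thus, no
other way of compressing a cut saves more than a polynomial. Third, we use
noncommutative rank to construct an approximation of this cut-rank that is
efficiently computable and still exactly submodular. This makes the search for a
decomposition tractable. The first and third parts hold at every fixed level of
the Clifford hierarchy.

\section*{Results}

\subsection*{Path sums and their tree tensor networks}

Fix $d\ge2$ and put $r=2^d$. A multilinear polynomial $f:\bin^n\to\ZZ_r$ has
\emph{level} $d$ if, for each $j\geq1$, its coefficients of degree $j$ are
divisible by $2^{j-1}$. These polynomials describe the diagonal gates in the
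$d$-th level of the Clifford hierarchy~\cite{CGK17}. At level three,
\[
  f(z)=c_0+\sum_i c_iz_i+2\sum_{i<j}c_{ij}z_iz_j
       +4\sum_{i<j<l}c_{ijl}z_iz_jz_l \pmod 8,
\]
and the three sums correspond to $\T$, $\CS$ and $\CCZ$ gates.

Our input consists of $f$, a linear subspace $E\le\FF_2^n$, and weights
$\lambda_i:\bin\to\CC$. The \emph{path tensor} $\psi$ and the \emph{weighted SOP}
$Z$ are
\begin{equation}\label{eq:sop}
  \psi(z)=\begin{cases}\omega_r^{f(z)}&z\in E,\\ 0&z\notin E,\end{cases}
  \qquad\qquad
  Z=\sum_{z\in\bin^n}\psi(z)\prod_{i=1}^n\lambda_i(z_i).
\end{equation}
The subspace records $\CNOT$ gates, and the weights record single-qubit rotations
(see Methods).

For $X\subseteq[n]$ with complement $\Xb$, view $\psi$ as a matrix with rows
$z_X$ and columns $z_{\Xb}$. Let $\chi(X)$ be its rank, the Schmidt rank. Let
$S(X)$ be the entanglement entropy, in bits, of the state $\psi/\|\psi\|$ across
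this cut. A \emph{decomposition} is a rooted binary tree with leaves $[n]$, and
we identify each node with the set of leaves below it. A \emph{tree tensor
network} (TTN) of bond dimension $D$ lists at most $D$ vectors in
$(\CC^2)^{\otimes X}$ at each node $X$ of a decomposition. Each vector at an
internal node is specified as a linear combination of tensor products of vectors
at its children, and the root holds the tensor being represented. The least bond
dimension of a TTN for $\psi$ is~\cite{VDVB07}
\[
  \chi^*=\min_{\text{decompositions}}\ \max_{\text{nodes }X}\ \chi(X).
\]
Given a TTN for $\psi$, one pass from the leaves to the root computes $Z$ in
$\poly(n,D)$ operations.

\subsection*{A cut-rank for higher-degree phases}

For $u\in\FF_2^n$, let $\partial_uf(z)=f(z+u)-f(z)$, where $z+u$ is bitwise
addition. For $u,v\in E$, write $u\perp v$ if $\partial_u\partial_vf$ vanishes on
$E$. Let $E_X$ be the subspace of vectors in $E$ that are supported on $X$.

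A \emph{splitting pair} for $X$ consists of subspaces $U\le E_X$ and
$V\le E_{\Xb}$ with $U\perp V$. Equivalently,
\begin{equation}\label{eq:split}
  f(z+u+v)=f(z+u)+f(z+v)-f(z)\qquad(z\in E,\ u\in U,\ v\in V).
\end{equation}
Its \emph{cost} is $\dim E-\dim U-\dim V$. The \emph{phase cut-rank} $\tau(X)$ is
the least cost of a splitting pair for $X$, and the \emph{phase rank-width} is
\[
  \prw(\psi)=\min_{\text{decompositions}}\ \max_{\text{nodes }X}\ \tau(X).
\]

To compare this with earlier parameters, suppose that $E=\FF_2^n$. A
\emph{parity expansion} of $\psi$ is an identity
$\psi(z)=(-1)^{q(z)}\prod_j\mu_j(\ell_j(z))$, where $q$ is quadratic over
$\FF_2$, each $\ell_j$ is a linear form, and $\mu_j:\FF_2\to\CC$. Its graph
contains the edges of $q$ and, for each $j$, a new vertex adjacent to the
variables of $\ell_j$. One tensor has many parity expansions, and choosing among
them is the basis of T-count optimization~\cite{AM19}.

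\begin{theorem}\label{thm:basic}
The function $\tau$ is symmetric and submodular, with $\tau(\emptyset)=0$,
$\tau(\{i\})\le1$ and $\chi(X)\le2^{\tau(X)}$. If $E=\FF_2^n$, the following also
hold.
\begin{enumerate}
\item[(a)] If $f$ is $(r/2)\sum_{ij\in G}z_iz_j$ plus linear terms, then $\tau$
is the cut-rank function of the graph $G$.
\item[(b)] If $G$ is the graph of any parity expansion of $\psi$, then
$\prw(\psi)\le2\rw(G)$.
\end{enumerate}
\end{theorem}

Supplementary Section~\ref{si:basic} contains the proof. Submodularity follows by
taking sums and intersections of two splitting pairs.

\subsection*{Phase cut-rank and entanglement}

A splitting pair is a very special reason for a cut to have low rank. At level
three, it is essentially the only reason. The fidelity of two unit vectors is the
squared modulus of their inner product.

\begin{theorem}\label{thm:entropy}
If $f$ has level three, then every cut satisfies
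\[
  S(X)\le\log_2\chi(X)\le\tau(X)\le17\,S(X).
\]
Moreover, if a state of Schmidt rank at most $D$ across $X$ has fidelity at least
$3/4$ with $\psi/\|\psi\|$, then $\tau(X)\le17\log_2D+25$.
\end{theorem}

We prove this in Supplementary Section~\ref{si:entropy}. Local measurements on
$\bar\psi\otimes\psi$ produce a stabilizer state whose phase is a random
derivative of $f$. Low entropy therefore forces all derivatives to have small
cut-rank. After a few parities are fixed, the cubic interaction across the cut
disappears. The remaining interaction is bilinear, and its rank is again bounded
by the entropy.

For these states, an entropy bound on every prefix of an ordering thus gives an
exact matrix product state. For general states, such a bound does not even
guarantee a good approximation~\cite{SWVC08}.

The theorem does not extend to level four. Let $q$ be a nondegenerate quadratic
form on $n/2$ bits and put $\psi(x,y)=(-1)^{q(x)q(y)}$. The cut between $x$ and
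$y$ has Schmidt rank $2$. However, the product $\partial_uq(x)\,\partial_vq(y)$
is a nonzero function whenever $u,v\ne0$, so $\tau=n/2$.

\subsection*{Finding the decomposition and evaluating the sum}

For graphs, a decomposition is found by repeated submodular
minimization~\cite{OS06}. This evaluates the cut function on arbitrary sets and
depends on exact submodularity. The obstacle in our setting is that
$\partial_u\partial_vf$ is not bilinear in $u$ and $v$, and we do not know how to
compute $\tau$ in polynomial time. The next theorem provides a substitute.

\begin{theorem}\label{thm:surrogate}
Fix the level $d$. Randomized polynomial-time preprocessing of $(f,E)$ defines a
rational number $\sigma(X)$ and a subspace $W_X\le E_X$ for every $X\subseteq[n]$,
both computable from $X$ in polynomial time. With probability at least
$1-2^{-n}$, the following hold for all $X$ and $Y$.
\begin{enumerate}
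\item[(a)] The function $\sigma$ is symmetric and submodular, and
$\tau(X)\le\sigma(X)\le3\cdot2^d\,\tau(X)$.
\item[(b)] The pair $(W_X,W_{\Xb})$ is a splitting pair for $X$ of cost at most
$\sigma(X)$.
\item[(c)] If $X\subseteq Y$, then $W_X\le W_Y$.
\end{enumerate}
\end{theorem}

The construction, given in Supplementary Section~\ref{si:surrogate}, removes the
interaction one order at a time. The highest remaining order is always described
by a family of bilinear forms. On polynomially many copies of the space, we
combine them into a single form whose kernels annihilate the whole family, for
all cuts at once. The resulting cut functions need not be submodular
individually. We show that their failures cancel in a suitable weighted sum.

At level three, Theorems~\ref{thm:entropy} and~\ref{thm:surrogate} give a
randomized polynomial-time constant-factor approximation of the entanglement
entropy of any cut, however large that entropy is. At every level,
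Theorem~\ref{thm:surrogate} leads to a simulation algorithm.

\begin{theorem}\label{thm:algorithm}
Fix the level $d$, and let $w=\prw(\psi)$. Given only $f$ and $E$, a randomized
algorithm constructs, with probability at least $1-2^{-n}$, an exact TTN for
$\psi$ of bond dimension $2^{O(w+1)}$ in time $2^{O(w)}\poly(n)$. The sum $Z$ can
then be computed for any weights in $2^{O(w)}\poly(n)$ arithmetic operations.
\end{theorem}

The proof is in Supplementary Section~\ref{si:algorithm}. By
Theorem~\ref{thm:basic}(b), this bound is at most polynomial in the rank-width
bound for the best parity expansion, and no search over expansions is needed.

\subsection*{Optimality among decision diagrams and tree tensor networks}

Our main result combines the algorithm with the entanglement bound.

\begin{theorem}\label{thm:optimal}
In each case below, a randomized algorithm that receives no ordering or
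decomposition computes an exact TTN for $\psi$ and the weighted SOP $Z$, with
probability at least $1-2^{-n}$.
\begin{enumerate}
\item[(a)] Let $\psi$ be a level-three path tensor. The number of operations is
$\poly(n,D)$, where $D\le\chi^*$ is the least bond dimension of a TTN state with
fidelity at least $3/4$ with $\psi/\|\psi\|$.
\item[(b)] Fix an odd prime $p$, and let
$\psi(z)=\omega_8^{f(z)}\omega_p^{q(z)}$ on $\bin^n$, where $f$ has level three
and $q$ is quadratic over $\FF_p$. The number of operations is
$\poly(n,\chi^*)$.
\end{enumerate}
\end{theorem}

Supplementary Section~\ref{si:optimal} gives the proof. Part~(b) with $p=3$
covers the Google gate set with $\fSim(\pi/2,\pi/6)$.

The quantity $\chi^*$ is a lower bound for several simulation methods. A
FeynmanDD with $B$ nodes has at most $B$ residual functions after each prefix of
its ordering, so $\chi^*\le\max(B,2)$. Next, suppose that $\psi$ is obtained by
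summing out auxiliary variables from a weighted SOP with quadratic signs. If its
graph has rank-width $k$, then $\chi^*\le2^k$. Finally, take any tensor network
that computes $Z$ for all weights, contains each vector $\lambda_i$ once, and is
otherwise independent of the weights. An intermediate tensor that has absorbed
exactly the weights in $X$ has at least $\chi(X)$ entries, so every contraction
order meets a tensor with at least $\chi^*$ entries. This is the socket-width
argument of Ref.~\cite{AKK22}. On every instance covered by
Theorem~\ref{thm:optimal}, our algorithm is thus within a polynomial of each of
these methods, even if their preprocessing is free.

The theorem also applies when $\psi$ is a physical state, such as a hypergraph
state with edges of size at most three. A TTN allows adaptive single-qubit
measurements to be simulated in time $\poly(n,D)$~\cite{SDV06,VDVB07}.
Measurement-based computation on a level-three state can therefore be simulated in
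time $2^{O(S^*)}\poly(n)$, where $S^*$ is the minimum over decompositions of
$\max_XS(X)$. For graph states, the corresponding relation between entropy and
bond dimension is due to Van den Nest et al.~\cite{VDVB07}.

\subsection*{Provable advantage over earlier methods}

A \emph{gadget} for a $\CCZ$ gate expresses its phase, up to a scalar, as a
weighted SOP with quadratic signs that is summed over auxiliary variables private
to that gate.

\begin{theorem}\label{thm:separation}
For every $n=2^k$ with $k\ge4$, there is an explicit $n$-qubit IQP circuit over
$\{\Had,\mathrm Z,\CZ,\CCZ\}$ whose amplitude SOP has the following properties.
\begin{enumerate}
\item[(a)] Its phase rank-width is at most $2\log_2n$.
\item[(b)] Its FeynmanDD has at least $2^{\binom{k-3}{2}}$ nodes under every
ordering, which is $n^{\Omega(\log n)}$.
\item[(c)] Its factor graph has treewidth at least $n-2$.
\item[(d)] Replacing each $\CCZ$ gate by any gadget gives a variable graph of
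rank-width at least $n/32$.
\end{enumerate}
\end{theorem}

The family is defined in Methods and analyzed in Supplementary
Section~\ref{si:separation}. Starting from the gate list,
Theorem~\ref{thm:algorithm} computes its amplitudes in polynomial time. This
remains true if both Hadamard layers are replaced by arbitrary single-qubit
gates.

\section*{Discussion}

We have extended rank-width from graphs to phase functions in the Clifford
hierarchy. At the third level, one parameter describes the entanglement of the
path weights, their exact and approximate bond dimensions, and the running time
of an algorithm that finds its own decomposition.

The closest earlier results concern quadratic phases. The linear rank-width bound
is from Ref.~\cite{CWD+25}. Rank-width algorithms were given by de Colnet et
al.~\cite{dCGH+26}, Kuyanov and Kissinger~\cite{KK26}, Codsi and
Laakkonen~\cite{CL26}, and Geerts et al.~\cite{GHL+26}. Cheng and Pan~\cite{CP26}
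include the cost of finding the decomposition. For hypergraph states, Fajardo and
Paraschiv~\cite{FP26} certify lower bounds on the Schmidt rank through
restrictions that expose a bilinear form. Theorem~\ref{thm:entropy} gives upper
and lower bounds that match up to a constant factor in the exponent when edges
have size at most three.

Several of our tools come from other settings. The compression of low-rank spaces
of forms over $\FF_2$ follows Haramaty and Shpilka~\cite{HS10}. Tsang et
al.~\cite{TWXZ13} used derivatives to prove log-rank bounds for low-degree
functions of the form $F(x+y)$, with a linear bound in the cubic case.
Zhang~\cite{Zha14} used derivatives of phase states in quantum protocols for the
same functions. The lattice of vanishing subspace pairs is standard for bilinear
forms~\cite{HH21}, and our search for a decomposition adapts that of Oum and
Seymour~\cite{OS06}.

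Three questions remain. First, our exponents are large and we have not
implemented the algorithm. Can $\tau$ be computed exactly in polynomial time?
That would reduce them considerably. Second, does Theorem~\ref{thm:optimal} hold
at level four and above? The example after Theorem~\ref{thm:entropy} shows that
parities no longer account for every low-rank cut. Third, can one also optimize
over linear changes of the summation variables?

\section*{Methods}

\subsection*{Sum-of-powers representations}

Consider a circuit of $\CNOT$ gates, level-$d$ diagonal gates and arbitrary
single-qubit gates. As in Ref.~\cite{CWD+25}, write each single-qubit gate using
diagonal gates and Hadamards. Start a new variable on a wire after each Hadamard
and each $\CNOT$ target. A Hadamard between $z_i$ and $z_j$ adds $(r/2)z_iz_j$ to
$f$, and a level-$d$ gate adds its polynomial. Other diagonal single-qubit gates
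enter the weights. A $\CNOT$ imposes a linear equation. Fixing the input and
output leaves an affine space of assignments. If it is empty, the amplitude is
zero. Otherwise, flipping some variables makes it linear, and the amplitude is a
known multiple of a sum of the form~\eqref{eq:sop}. A Toffoli gate is a $\CCZ$
gate conjugated by a Hadamard, so it requires only $d=3$.

The gates $\sqrt{\mathrm X}$, $\sqrt{\mathrm Y}$, $\sqrt{\mathrm W}$ and
$\mathrm{iSWAP}$ give quadratic polynomials modulo $24$ with cross coefficient
$12$~\cite{CWD+25}. The gate $\fSim(\pi/2,\pi/6)$ swaps its inputs and adds
$18z_i+18z_j+10z_iz_j$. For the resulting polynomial $g$, we have
$\omega_{24}^{g}=\omega_8^{3g}\omega_3^{-g}$. All cross coefficients are even, so
$3g$ has level three modulo $8$ and Theorem~\ref{thm:optimal}(b) applies.

\subsection*{Derivatives}

The operators $\partial_u$ commute and satisfy
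\begin{equation}\label{eq:cocycle}
  \partial_{u+u'}=\partial_u+\partial_{u'}+\partial_u\partial_{u'}.
\end{equation}
Translation by $u$ substitutes $1-z_i$ for some of the $z_i$. Hence $\partial_u$
sends a monomial with coefficient $c$ to the same monomial with coefficient $0$
or $-2c$, plus monomials of lower degree with coefficients $\pm c$. In
particular, translation preserves the level. After $t\ge1$ derivatives of a
level-$d$ polynomial, every coefficient of degree $j\ge0$ is divisible by
$2^{j+t-1}$. All derivatives of order $d+1$ therefore vanish.

We often use one consequence of~\eqref{eq:cocycle}. Suppose that each direction
$h_i$ ranges over a subspace of $E$, and that
$\partial_{h_1}\cdots\partial_{h_t}f$ is always constant on $E$. Then this
constant is additive in each $h_i$. Since $h_i+h_i=0$, it equals $r/2$ times a
multilinear form over $\FF_2$.

\subsection*{Submodular functions and noncommutative rank}

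For a set function $g$, put
$\Delta g(X,Y)=g(X)+g(Y)-g(X\cup Y)-g(X\cap Y)$. The function is
\emph{submodular} if $\Delta g\ge0$ and \emph{symmetric} if $g(X)=g(\Xb)$. A
rational submodular function that is computable in polynomial time can be
minimized in polynomial time over all sets between two given sets~\cite{GLS81}.
For a symmetric matrix $A$ over any field, the cut-rank $\rk A[X,\Xb]$ is
symmetric and submodular. The rank-width $\rw(G)$ is the minimum over
decompositions of the largest cut-rank of the adjacency matrix over
$\FF_2$~\cite{OS06}.

For bilinear forms $B_1,\dots,B_m$ on $K\times L$, let $\rho$ be the least value
of $\codim P+\codim Q$ over subspaces $P\le K$ and $Q\le L$ such that every $B_i$
vanishes on $P\times Q$. This number is the \emph{noncommutative rank} of the
family, and it is unchanged by field extension~\cite{FR04,IQS18}. We use the
following form of a theorem of Derksen and Makam~\cite{DM17}; see also
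Ref.~\cite{IQS18}.

\begin{proposition}\label{prop:blow}
Over any field, let $\nu\ge\max(\dim K,\dim L)$, and let $H_1,\dots,H_m$ be
$\nu\times\nu$ matrices of distinct indeterminates. Then $\sum_iB_i\otimes H_i$
has rank $\nu\rho$.
\end{proposition}

\subsection*{Construction of the IQP circuit family}

Index the $n=2^k$ variables by points $\alpha\in\FF_2^k$. Over $\FF_2$, define
\begin{equation}\label{eq:family}
  \ell_a(z)=\sum_\alpha\alpha_az_\alpha,\qquad
  m_{ab}(z)=\sum_\alpha\alpha_a\alpha_bz_\alpha,\qquad
  F=\sum_{1\le a<b\le k}\ell_a\ell_b\,m_{ab}.
\end{equation}
Reduce $F$ using $z_\alpha^2=z_\alpha$. Between two layers of Hadamards, apply
one $\mathrm Z$, $\CZ$ or $\CCZ$ gate for each monomial. The path tensor is
$(-1)^{F}$, so $E=\FF_2^n$ and $f=4F$.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
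\begin{center}{\Large\bfseries Supplementary Information}\end{center}

Throughout, let $\kappa(X)=\dim E-\dim E_X-\dim E_{\Xb}\ge0$. The cost of a pair
$(U,V)$ is $\kappa(X)+\codim U+\codim V$, with codimensions taken in $E_X$ and
$E_{\Xb}$.

\section{Basic properties of phase cut-rank}\label{si:basic}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Symmetry is immediate. The pair $(0,E_{\Xb})$ shows that $\tau(X)\le|X|$.

By~\eqref{eq:cocycle}, the set $\{u\in E:u\perp v\}$ is a subspace. Let $(U,V)$
and $(U',V')$ be optimal splitting pairs for $X$ and $Y$. Then
$(U+U',V\cap V')$ is a splitting pair for $X\cup Y$, and $(U\cap U',V+V')$ is one
for $X\cap Y$. The four new dimensions have the same sum as the four old ones.
This proves submodularity.

Each coset of $U\oplus V$ in $E$ is a rectangle in the matrix of $\psi$. On this
rectangle the matrix has rank one, by~\eqref{eq:split}. There are $2^{\tau(X)}$
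cosets, so $\chi(X)\le2^{\tau(X)}$.

For (a), let $A$ be the adjacency matrix of $G$. Vectors $u,v$ with disjoint
supports satisfy $\partial_u\partial_vf=(r/2)u^TAv$. A bilinear form of rank $s$
vanishes on a pair of subspaces of total codimension $s$, and on no pair of
smaller total codimension. Hence $\tau(X)=\rk A[X,\Xb]$.

For (b), consider a cut of $G$ of rank $s$. Write its sides as $X\cup J$ and
$\Xb\cup\bar J$, where $J$ and $\bar J$ consist of parity vertices. Let $U$ be
the left kernel of $A[X,\Xb\cup\bar J]$, and let $V$ be the right kernel of
$A[J,\Xb]$. Each has codimension at most $s$. Every factor $\mu_j(\ell_j(z))$ is
invariant under $U$ or under $V$, and $u^TAv=0$ on $U\times V$. Thus $U\perp V$
and $\tau(X)\le2s$. Now delete the parity vertices from an optimal decomposition
of $G$.
\end{proof}

\section{Entanglement at the third level}\label{si:entropy}

We need two lemmas. The first is the halving argument of Ref.~\cite{HS10}, which
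we include for completeness.

\begin{slemma}\label{lem:compress}
Suppose that every member of a linear space of bilinear forms over $\FF_2$ has
rank at most $m$. Then all members vanish on a common pair of subspaces of total
codimension at most $4m$.
\end{slemma}

\begin{proof}
We may assume that some member $A$ has rank exactly $m\ge1$. Choose bases in
which $A=I_m\oplus0$. Let $B$ be any member, and let $s$ be its rank on the left
and right kernels of $A$. Choose an invertible $s\times s$ submatrix of $B$ in
that block. Keep only its rows and columns and the first $m$ rows and columns.
If $\Sigma$ is the resulting Schur complement, then $\rk B\ge s+\rk\Sigma$ and
$\rk(A+B)\ge s+\rk(I_m+\Sigma)$. Adding these gives $2m\ge2s+m$.

Restricting to the two kernels therefore costs codimension $2m$ and leaves
maximum rank at most $m/2$. Induction gives a total of at most $2m+4(m/2)$.
\end{proof}

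Call a matrix \emph{flat} if its nonzero singular values are equal.

\begin{slemma}\label{lem:flat}
Let $U\le E_X$, $V\le E_{\Xb}$ and $g:E\to\ZZ_8$. Suppose that
$\partial_u\partial_vg$ is the constant $4b(u,v)$ for all $u\in U$ and $v\in V$,
where $b$ is bilinear of rank $s$. Then $\omega_8^g$ is flat of rank $2^s$ on
each coset of $U\oplus V$.
\end{slemma}

\begin{proof}
We have $g(z+u+v)=g(z+u)+g(z+v)-g(z)+4b(u,v)$. Up to phases on rows and columns,
the matrix is therefore $(-1)^{b(u,v)}$. This is a Hadamard matrix of order $2^s$
tensored with an all-ones matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The inequality $S\le\log_2\chi$ holds for every state, and $\log_2\chi\le\tau$ is
in Theorem~\ref{thm:basic}. Fix $X$ and normalize $\psi$.

\emph{A splitting pair.} Third derivatives of $f$ are constant. Write
$\partial_u\partial_v\partial_hf=4\Theta_h(u,v)$, where $\Theta_h$ is a bilinear
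form on $E_X\times E_{\Xb}$ that depends linearly on $h\in E$. Let $m$ be the
largest rank of these forms, attained at $h_0$. By Lemma~\ref{lem:compress}, they
all vanish on a pair $(U,V)$ of total codimension at most $4m$.

For $u\in U$ and $v\in V$, the function $\partial_u\partial_vf$ is then constant
on $E$. It equals $4b(u,v)$ for a bilinear form $b$, whose rank we call $s$.
Replacing $U$ by the left kernel of $b$ would give a splitting pair, so
\begin{equation}\label{eq:taubound}
  \tau(X)\le4m+\kappa(X)+s.
\end{equation}

\emph{Bounding $\kappa+s$.} Two vectors of $E$ that agree on $X$ differ by an
element of $E_{\Xb}$, and symmetrically for $\Xb$. The cosets of
$E_X\oplus E_{\Xb}$ thus make $\psi$ block diagonal, and each block has squared
Frobenius norm $2^{-\kappa}$. The cosets of $U\oplus V$ divide each block into
tiles, which are flat of rank $2^s$ by Lemma~\ref{lem:flat}. The squared operator
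norm of a block is at most the sum of those of its tiles. Therefore
\begin{equation}\label{eq:opnorm}
  \text{every squared Schmidt coefficient of $\psi$ is at most }2^{-\kappa-s}.
\end{equation}
In particular, $\kappa+s\le S(X)$.

\emph{Bounding $m$.} Give one party the $X$ registers of $\bar\psi\otimes\psi$,
and give the other party the rest. Denote the basis labels of the two copies by
$z$ and $z'$. The first party measures $z_X+z'_X$ and the class of $z_X$ modulo
$E_X$. The second party does the same on $\Xb$. The vector $h=z+z'$ is uniform in
$E$, and the remaining state has phases $\omega_8^{\partial_hf}$ on a coset of
$E_X\oplus E_{\Xb}$. By Lemma~\ref{lem:flat}, it is flat of rank
$2^{\rk\Theta_h}$.

Local measurements do not increase entanglement entropy on
average~\cite{BBPS96}. Hence $\mathbb E_h\rk\Theta_h\le2S(X)$. On the other hand,
\begin{equation}\label{eq:pairing}
  \rk\Theta_h+\rk\Theta_{h+h_0}\ge m\qquad\text{for every }h\in E.
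\end{equation}
Averaging gives $m\le4S(X)$, and~\eqref{eq:taubound} gives $\tau(X)\le17S(X)$.

\emph{Approximation.} Let $\phi$ have Schmidt rank at most $D$ and fidelity
$\mathcal F\ge3/4$ with $\psi$. The fidelity of a state with any state of Schmidt
rank at most $D$ is bounded by the sum of its $D$ largest squared Schmidt
coefficients. By~\eqref{eq:opnorm}, we get $\kappa+s\le\log_2D+1$.

Expand the inner product of $\bar\psi\otimes\psi$ and $\bar\phi\otimes\phi$ over
the outcomes of the measurement above. Each projection of $\bar\phi\otimes\phi$
has Schmidt rank at most $D^2$. The same bound and the Cauchy--Schwarz inequality
give
\[
  \frac9{16}\le\mathcal F^2\le\mathbb E_h\min\bigl(1,D^22^{-\rk\Theta_h}\bigr)
  \le\frac12+\frac12D^22^{-m/2}.
\]
The last step uses~\eqref{eq:pairing}, which shows that at least half of the
forms have rank at least $m/2$. Thus $m\le4\log_2D+6$,
and~\eqref{eq:taubound} completes the proof.
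\end{proof}

\section{A computable submodular cut function}\label{si:surrogate}

This section proves Theorem~\ref{thm:surrogate}.

\subsection{The highest remaining interaction is bilinear}

For $u,v\in E$, write $u\perp_jv$ if
$\partial_{h_1}\cdots\partial_{h_j}\partial_u\partial_vf$ vanishes on $E$ for all
$h_1,\dots,h_j\in E$. The relation $\perp_{d-1}$ always holds, and $\perp_0$ is
$\perp$. By~\eqref{eq:cocycle}, each relation is preserved by sums in either
argument.

Fix a basis of $E$. For a tuple $e=(e_1,\dots,e_j)$ of basis vectors, with
repetitions allowed, define $\beta_e:E\times E\to\FF_2$ by
\[
  \beta_e(u,v)=1\iff
  \partial_{e_1}\cdots\partial_{e_j}\partial_u\partial_vf(0)\ne0.
\]
Computing $\beta_e(u,v)$ takes $2^{j+2}$ evaluations of $f$. These functions do
not depend on a cut.

\begin{slemma}\label{lem:bilinear}
Let $U,V\le E$ satisfy $U\perp_{j+1}V$. For every $j$-tuple $e$, the function
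$\beta_e$ is bilinear on $U\times V$. For $u\in U$ and $v\in V$, we have
$u\perp_jv$ if and only if $\beta_e(u,v)=0$ for all such $e$.
\end{slemma}

\begin{proof}
By assumption, $\partial_{h_1}\cdots\partial_{h_j}\partial_u\partial_vf$ is
constant on $E$. As noted in Methods, it is $r/2$ times a multilinear form on
$E^j\times U\times V$. The $\beta_e$ are the values of this form on basis tuples.
\end{proof}

\subsection{Construction of the subspaces}

Put $m=d-1$. The construction has stages $i=0,\dots,m$. At each stage we have an
integer $N$ and, for every $X$, subspaces of $N$-tuples
\[
  K_X\le(E_X)^N,\qquad L_X\le(E_{\Xb})^N.
\]
For a space $K$ of tuples, let $\spn K\le E$ be the span of all entries of all
its members. We maintain two invariants.
\begin{enumerate}
\item[(I1)] If $X\subseteq Y$, then $K_X\le K_Y$ and $L_X\ge L_Y$.
\item[(I2)] At stage $i$, we have $\spn{K_X}\perp_{m-i}\spn{L_X}$.
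\end{enumerate}
The cut function of stage $i$ is
\[
  \gamma_i(X)=\dim E-\frac{\dim K_X+\dim L_X}{N}\ \ge0.
\]
At stage $0$, take $N=1$, $K_X=E_X$ and $L_X=E_{\Xb}$. Both invariants hold, and
$\gamma_0=\kappa\le\tau$.

Suppose that stage $i<m$ has been constructed, and put $j=m-i-1$. For each
$j$-tuple $e$ and each $s,s'\in[N]$, consider the function
$(u,v)\mapsto\beta_e(u_s,v_{s'})$ on $E^N\times E^N$. Call these functions
$B_1,B_2,\dots$; there are at most $n^jN^2$ of them. By (I2) and
Lemma~\ref{lem:bilinear}, they are bilinear on every $K_X\times L_X$. Let
$\rho_X$ be their noncommutative rank there. If $(U,V)$ is an optimal splitting
pair for $X$, they all vanish on $(K_X\cap U^N)\times(L_X\cap V^N)$. Hence
\begin{equation}\label{eq:rho}
  \rho_X\le N\tau(X).
\end{equation}

Put $\nu=nN$, and let $t$ be the least integer with $2^t\ge d\,4^n\nu^2$. Choose
independent uniform $\nu\times\nu$ matrices $H_l$ over $\FF_{2^t}$. Fix $X$ and
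regard each $B_l$ as a matrix on $K_X\times L_X$. By Proposition~\ref{prop:blow}
and the Schwartz--Zippel lemma, $\sum_lB_l\otimes H_l$ has rank $\nu\rho_X$,
except with probability at most $\nu^2/2^t$. This holds for all $X$
simultaneously, except with probability at most $2^{-n}/d$. Assume that it does.

Replace each entry of $H_l$ by its $t\times t$ multiplication matrix over
$\FF_2$. This gives binary matrices $\hat H_l$ of order $M=\nu t$ and multiplies
ranks by $t$. Define a single function on $(E^N)^M\times(E^N)^M$ by
\[
  B(u,v)=\sum_l\sum_{a,b=1}^M\hat H_l(a,b)\,B_l\bigl(u^{(a)},v^{(b)}\bigr).
\]
For every $X$, its restriction to $K_X^M\times L_X^M$ is bilinear of rank
$M\rho_X$. Let $K'_X$ and $L'_X$ be the left and right kernels of this
restriction. Together with $N'=NM$, they form stage $i+1$.

To check (I1), let $X\subseteq Y$. An element of $K'_X$ lies in $K_Y^M$ and
annihilates $L_X^M\ge L_Y^M$, so it lies in $K'_Y$. The argument for $L'$ is
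symmetric.

To check (I2), choose $P\le K_X$ and $Q\le L_X$ of total codimension $\rho_X$ on
which all $B_l$ vanish. Then $B$ vanishes on $P^M\times Q^M$, and so
\[
  \dim(K'_X\cap P^M)\ge M(\dim P-\codim Q)=M(\dim K_X-\rho_X)=\dim K'_X.
\]
Thus $K'_X\le P^M$, and likewise $L'_X\le Q^M$. By Lemma~\ref{lem:bilinear},
every entry of a member of $P$ is related by $\perp_j$ to every entry of a member
of $Q$. Taking sums proves (I2).

Finally, the kernels have codimension $M\rho_X$, so
$\gamma_{i+1}(X)=\gamma_i(X)+2\rho_X/N$. With~\eqref{eq:rho}, this gives
\begin{equation}\label{eq:gamma}
  \gamma_i\le(2i+1)\tau\qquad(0\le i\le m).
\end{equation}

\subsection{Submodularity}

Fix $X$ and $Y$. At any stage, (I1) allows us to define four nonnegative defects,
\begin{align*}
  a(K)&=\dim K_{X\cup Y}/(K_X+K_Y), & b(K)&=\dim(K_X\cap K_Y)/K_{X\cap Y},\\
  a(L)&=\dim L_{X\cap Y}/(L_X+L_Y), & b(L)&=\dim(L_X\cap L_Y)/L_{X\cup Y}.
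\end{align*}
At stage $i$, put $a_i=(a(K)+a(L))/N$ and $b_i=(b(K)+b(L))/N$. The dimension
formula for sums and intersections gives
\begin{equation}\label{eq:delta}
  \Delta\gamma_i(X,Y)=a_i-b_i.
\end{equation}
Initially $b_0=0$, because $E_X\cap E_Y=E_{X\cap Y}$ and likewise for the
complements. The next lemma bounds the growth of $b_i$.

\begin{slemma}\label{lem:defect}
For $i<m$, we have $b_{i+1}\le a_i+b_i$.
\end{slemma}

\begin{proof}
The space $K'_X\cap K'_Y$ lies in $(K_X\cap K_Y)^M$. Its intersection $R$ with
$K_{X\cap Y}^M$ therefore has codimension at most $Mb(K)$ in it. Each element of
$R$ annihilates both $L_X^M$ and $L_Y^M$. Since $B$ is bilinear on
$K_{X\cap Y}^M\times L_{X\cap Y}^M$, it annihilates their sum. This sum has
codimension $Ma(L)$ in $L_{X\cap Y}^M$. At most $Ma(L)$ linear conditions on $R$
thus ensure membership in $K'_{X\cap Y}$. We conclude that
$b(K')\le M\bigl(b(K)+a(L)\bigr)$.

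Exchanging $K$ with $L$ and unions with intersections gives
$b(L')\le M\bigl(b(L)+a(K)\bigr)$. Add the two inequalities and divide by $NM$.
\end{proof}

Define
\[
  \sigma_0=\gamma_m+\sum_{i=0}^{m-1}2^{m-1-i}\gamma_i,
  \qquad\sigma(X)=\sigma_0(X)+\sigma_0(\Xb).
\]
By~\eqref{eq:delta} and Lemma~\ref{lem:defect}, we have
$\Delta\gamma_i\ge b_{i+1}-2b_i$ for $i<m$, and $\Delta\gamma_m\ge-b_m$. The
weighted sum telescopes:
\[
  \Delta\sigma_0\ge-b_m+\sum_{i=0}^{m-1}2^{m-1-i}(b_{i+1}-2b_i)=-2^mb_0=0.
\]
Hence $\sigma_0$ is submodular, and $\sigma$ is symmetric and submodular.

\subsection{Correctness and complexity}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
All stages succeed with probability at least $1-2^{-n}$. Using the spaces of the
last stage, define
\[
  W_X=\spn{K_X}\cap\spn{L_{\Xb}}\le E_X.
\]
Invariant (I1) gives (c). We have $W_X\le\spn{K_X}$ and $W_{\Xb}\le\spn{L_X}$, so
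(I2) gives $W_X\perp W_{\Xb}$.

Every space $K$ of $N$-tuples satisfies $K\le\spn K^N$, so
$\dim\spn K\ge(\dim K)/N$. The pair $(\spn{K_X},\spn{L_X})$ therefore has cost at
most $\gamma_m(X)$. The codimension of an intersection is at most the sum of the
codimensions, and $\kappa\ge0$. Hence $(W_X,W_{\Xb})$ has cost at most
$\gamma_m(X)+\gamma_m(\Xb)\le\sigma(X)$. This proves (b), and also
$\tau\le\sigma$. By~\eqref{eq:gamma},
\[
  \sigma_0\le\Bigl(2m+1+\sum_{i<m}2^{m-1-i}(2i+1)\Bigr)\tau=(3\cdot2^m-2)\,\tau,
\]
which completes (a).

The preprocessing only samples the matrices $H_l$. There are $d-1$ steps, and in
each step $N'$ is polynomial in $n$ and $N$. For a given $X$, bases of all the
spaces are computed stage by stage, by evaluating $B$ on pairs of basis vectors
and applying Gaussian elimination. This takes polynomial time for fixed $d$.
\end{proof}

\section{The simulation algorithm}\label{si:algorithm}

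\subsection{Finding a decomposition}

We adapt the procedure of Oum and Seymour~\cite{OS06} to a function that takes
fractional values.

\begin{slemma}\label{lem:tree}
Let $\tau$ and $\sigma$ be symmetric submodular functions with
$\tau\le\sigma\le c\tau$, where $c$ is a fixed positive integer. Suppose that
$\tau$ is integer-valued with $\tau(\emptyset)=0$ and $\tau(\{i\})\le2$, and that
$\sigma$ is computable in polynomial time. If some decomposition has $\tau\le w$
at every node, where $w\ge1$, then one with $\sigma=O(w)$ at every node can be
found in time $2^{O(w)}\poly(n)$, without knowing $w$.
\end{slemma}

\begin{proof}
First assume that the integer $w$ is known. Put $\ell=6cw+3$ and
$\Lambda=4c^2\ell+2c$. We show how to split any set $A$ with $|A|\ge2$ and
$\sigma(A)\le\Lambda$ into two nonempty parts with the same bound. Starting from
$[n]$, this builds the decomposition.

If $\sigma(A)\le\Lambda-2c$, split off any element $i$. Symmetry and
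submodularity give $\sigma(A\setminus\{i\})\le\sigma(A)+\sigma(\{i\})\le\Lambda$.

Otherwise, $t=\tau(A)$ exceeds $4c\ell$. For $J\subseteq\bar A$, define
\[
  g(J)=\min\{\sigma(Q):J\subseteq Q\subseteq\bar A\},
\]
and define $g_\tau$ from $\tau$ in the same way. Both functions are monotone and
submodular, and $g$ is computable in polynomial time. The function $g_\tau$ is
integer-valued and $g_\tau(\bar A)=t$. Adding elements that increase its value
therefore yields a set $I$ with $|I|\le t$ and $g(I)\ge g_\tau(I)=t$.

Build a set $J\subseteq\bar A$ of size $\ell$ greedily, each time adding an
element that increases $g$ by at least $1/2$. Such an element exists while
$|J|<\ell$. Indeed, $g(J)\le2c|J|<t/2$, so the increments offered by the at most
$t$ elements of $I$ sum to more than $t/2$. By submodularity, the final set
satisfies
\begin{equation}\label{eq:linked}
  \sigma(Q)\ge g(Q\cap J)\ge|Q\cap J|/2\qquad(Q\subseteq\bar A).
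\end{equation}

Some node $P$ of the promised decomposition contains between $\ell/3$ and
$2\ell/3$ elements of $J$, and it has $\sigma(P)\le cw$. We find a set $P$ with
these two properties by trying all values of $P\cap J$ and minimizing $\sigma$
for each. By~\eqref{eq:linked}, $\sigma(\bar A\setminus P)\ge\ell/6>cw$. Hence
\[
  \sigma(A\cap P)\le\sigma(A)+\sigma(P)-\sigma(A\cup P)
  =\sigma(A)+\sigma(P)-\sigma(\bar A\setminus P)<\sigma(A).
\]
The same argument with $\bar P$ gives $\sigma(A\setminus P)<\sigma(A)$. Neither
part can equal $A$, so both are nonempty.

Each split takes $2^\ell\poly(n)$ time. If $w$ is unknown, try $w=1,2,\dots$,
moving to the next value whenever no suitable $P$ exists.
\end{proof}

\subsection{Constructing the network}

\begin{slemma}\label{lem:ttn}
Given the subspaces of Theorem~\ref{thm:surrogate} and a decomposition with
$\sigma\le\Lambda$ at every node, an exact TTN for $\psi$ on that decomposition,
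of bond dimension at most $2^\Lambda$, can be built in time
$2^{O(\Lambda)}\poly(n)$.
\end{slemma}

\begin{proof}
For a node $X$ and $z\in E$, define
\[
  \phi_X(z)=\sum_{u\in W_X}\omega_r^{\partial_uf(z)}\,|(z+u)_X\rangle.
\]
Translating $z$ by $v\in W_{\Xb}$ leaves this vector unchanged, because
$W_X\perp W_{\Xb}$. Translating $z$ by $u\in W_X$ multiplies it by
$\omega_r^{-\partial_uf(z)}$. We list $\phi_X(z)$ for one representative $z$ of
each coset of $W_X\oplus W_{\Xb}$ in $E$. There are at most $2^\Lambda$ cosets,
and every other $\phi_X(z)$ is a computable multiple of a listed vector.

Let $X$ have children $X_1$ and $X_2$. Monotonicity gives
$W_{X_1}\oplus W_{X_2}\le W_X$. It also gives $W_{X_2}\le W_{\bar X_1}$, and so
$W_{X_1}\perp W_{X_2}$. Applying~\eqref{eq:split} to these two spaces yields
\begin{equation}\label{eq:join}
  \phi_X(z)=\sum_{s}\omega_r^{\partial_sf(z)}\,
  \phi_{X_1}(z+s)\otimes\phi_{X_2}(z+s),
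\end{equation}
where $s$ ranges over representatives of $W_X/(W_{X_1}\oplus W_{X_2})$.

It remains to count these terms. The natural map
$E_X\to E/(E_{X_1}\oplus E_{\bar X_1})$ has kernel $E_{X_1}\oplus E_{X_2}$.
Therefore
\[
  \dim W_X-\dim W_{X_1}-\dim W_{X_2}
  \le\kappa(X_1)+\codim W_{X_1}+\codim W_{X_2}\le2\Lambda.
\]
Thus~\eqref{eq:join} gives all coefficients of the network within the stated
time. At the root, $\sigma=0$ forces $W_{[n]}=E$, and
$\psi=\omega_r^{f(0)}\phi_{[n]}(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Apply Theorem~\ref{thm:surrogate}, then Lemma~\ref{lem:tree} with $c=3\cdot2^d$
and width $\max(w,1)$, and then Lemma~\ref{lem:ttn}. To compute $Z$, evaluate the
product functional $\bigotimes_{i\in X}\lambda_i$ on each listed vector, working
from the leaves to the root.
\end{proof}

\section{Proof of the optimality theorem}\label{si:optimal}

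\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For (a), a TTN of bond dimension $D$ has Schmidt rank at most $D$ at every node
of its decomposition. Theorem~\ref{thm:entropy} gives
$\prw(\psi)\le17\log_2D+25$, and Theorem~\ref{thm:algorithm} applies.

For (b), let $\tau$ and $\sigma$ belong to $\omega_8^f$. Let $A$ be the symmetric
matrix of cross coefficients of $q$, and put $\rho(X)=\rk_{\FF_p}A[X,\Xb]$. We
first show that
\begin{equation}\label{eq:odd}
  \tau(X)+\rho(X)=O(\log\chi(X)).
\end{equation}
Rank is submultiplicative under entrywise products. By the Chinese remainder
theorem, each of $\omega_8^f$ and $\omega_p^q$ is an entrywise power of $\psi$
with exponent below $8p$. Both therefore have Schmidt rank at most
$\chi(X)^{8p}$, and Theorem~\ref{thm:entropy} bounds $\tau(X)$.

Up to row and column phases, the matrix of $\omega_p^q$ is
$\omega_p^{x^TA[X,\Xb]y}$ with Boolean $x$ and $y$. If $x$ and $y$ instead range
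over all vectors over $\FF_p$, this matrix has rank $p^{\rho(X)}$. Every such
vector is a sum of $p-1$ Boolean vectors. The larger matrix is thus an entrywise
product of $(p-1)^2$ matrices, each obtained by selecting rows and columns of the
Boolean one with repetition. Hence $p^{\rho(X)}\le\chi(X)^{8p(p-1)^2}$, which
proves~\eqref{eq:odd}.

Apply Lemma~\ref{lem:tree} to $\tau+\rho$ and $\sigma+\rho$. In time
$\poly(n,\chi^*)$, it returns a decomposition on which
$\sigma+\rho=O(1+\log\chi^*)$. Lemma~\ref{lem:ttn} gives a TTN for $\omega_8^f$
on it.

To represent $\omega_p^q$, discard the constant term of $q$, which is a scalar
factor. At node $X$, list the $p^{\rho(X)}$ vectors
\[
  \sum_{x\in\bin^X}\omega_p^{q(x,0)+\xi\cdot x}|x\rangle,
  \qquad\xi\text{ in the column space of }A[X,\Xb].
\]
If $X$ has children $X_1$ and $X_2$, take a rank factorization
$A[X_1,X_2]=PQ^T$ with $s\le\rho(X_1)$ columns. Substitute $a=P^Tx_1$ and
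$b=Q^Tx_2$ in the identity
\[
  \omega_p^{a\cdot b}=p^{-s}\sum_{\eta,\eta'\in\FF_p^s}
  \omega_p^{\eta\cdot a+\eta'\cdot b-\eta\cdot\eta'}.
\]
The vector $\xi_{X_1}+P\eta$ lies in the column space of $A[X_1,\bar X_1]$, and
similarly for $X_2$. We thus obtain each listed vector explicitly in terms of
those at the children.

Finally, take entrywise products of the two lists at each node. This is a TTN for
$\psi$ whose bond dimension is at most the product of the two bond dimensions.
\end{proof}

\section{Separation from earlier methods}\label{si:separation}

We use the fact that a nonzero Boolean polynomial of degree at most two equals
$1$ on at least a quarter of its domain.

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Let $F$ be given by~\eqref{eq:family}.

(a) For any cut, let $U$ and $V$ be the common kernels of $\ell_1,\dots,\ell_k$
on its two sides. For $u\in U$, we have
$\partial_uF(z)=\sum_{a<b}\ell_a(z)\ell_b(z)m_{ab}(u)$, which is invariant under
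$V$. Hence $\tau(X)\le2k$ for every $X$.

(b) Let $X$ consist of the first $7n/8$ variables of an ordering. No nonzero
quadratic polynomial in $\alpha$ vanishes on all of $X$. The forms $\ell_a$ and
$m_{ab}$ are therefore linearly independent on these variables. The remaining
$n/8$ points span a space of dimension at least $k-3$. Choose a set $J$ of $k-3$
indices whose forms $\ell_a$ are independent on $\Xb$.

For any bits $\mu_{ab}$ with $a<b$ in $J$, choose a prefix assignment $x$ with
$m_{ab}(x)=\mu_{ab}$ and with all other forms equal to zero. The residual
function is
\[
  F(0,y)+\sum_{a<b\text{ in }J}\mu_{ab}\,\ell_a(y)\ell_b(y).
\]
These $2^{\binom{k-3}2}$ functions are distinct, and each needs its own node.

(c) For distinct points $\alpha,\beta,\gamma$, the coefficient of
$z_\alpha z_\beta z_\gamma$ in $F$ is
\[
  (\alpha\cdot\gamma)(\beta\cdot\gamma)
  +(\alpha\cdot\beta)(\beta\cdot\gamma)
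  +(\alpha\cdot\beta)(\alpha\cdot\gamma)
  +\sum_a\alpha_a\beta_a\gamma_a.
\]
If $\alpha$ and $\beta$ are distinct and nonzero, this has degree exactly two in
$\gamma$. It vanishes at $\gamma=\alpha$ and $\gamma=\beta$. Every such pair
therefore lies in at least $n/4$ $\CCZ$ gates. The factor graph, which joins two
variables when they share a gate, contains a clique on $n-1$ vertices.

(d) In each gadget, some connected component of the auxiliary vertices is
adjacent to all three variables of the gate. Otherwise the phase of the gate
would be a product of nowhere-zero functions of at most two variables. Its
product over inputs of even weight would then equal its product over inputs of
odd weight, which is false for $\CCZ$.

Every decomposition of the variable graph has a cut with at least $n/3$ original
variables on each side. By the count in (c), we can greedily choose $n/16$
disjoint $\CCZ$ gates that each meet both sides. In each of their gadgets, a path
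through auxiliary vertices joins the two sides. Some auxiliary vertex of that
gadget thus has a neighbor across the cut. At least $n/32$ of these auxiliary
vertices lie on the same side. Their rows in the cut matrix are nonzero and have
disjoint supports, so the cut has rank at least $n/32$.
\end{proof}

\end{document}
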